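\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\VPI}{\operatorname{VPI}^{\mathrm{ub}}}
\newcommand{\AO}{A^{\mathrm{OSLA}}}
\newcommand{\AM}{A^{\mathrm{M}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{PROSE without Concentration: A Short Proof of\\[2pt]
Myopic Optimality under Perishable Evidence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

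\begin{document}
\maketitle

\begin{abstract}
\noindent
A device in a mobile learning network must decide how long to test its neighbours
before exchanging a model with one of them. The main theorem of
\citet{prose2026} concerns this decision in the monotone regime. It states that
(a) one-step look-ahead is optimal, (b) the PROSE do-not-probe test never halts
too early, and (c) the price of halting late is bounded. We give a shorter,
self-contained proof that uses no concentration inequality, coverage event or
backward induction. One new score moves an average of $k$ scores by at most
$1/(k+1)$, which is less than the confidence radius. The inequality behind
soundness therefore holds on every sample path, with no error term and no
assumption on the law of the scores. A classical telescoping sum does the rest.
We obtain (a) and (b) as stated, and (c) with the stated constant as a bound on
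acquisition cost. If (c) is read as a bound on net reward, it is false: we give a
two-peer counterexample and supply the missing term.
\end{abstract}

% ==================================================================== section 1
\section{Introduction}
\label{sec:intro}

In federated learning, devices train a model while keeping their data local
\citep{mcmahan2017}. In its decentralised form they communicate only with
neighbours \citep{lian2017}, and when they move, those neighbours come and go. A
receiver can assess a neighbour with cheap probes, but during each probe a link
may break and earlier measurements grow older. The receiver thus faces a stopping
question: \emph{when is one more probe no longer worth its cost?}

\citet{prose2026} answers with a test that compares the cost of a probe with the
gap between the best upper and lower confidence bounds. That paper, which we call
\emph{the source}, culminates in its Theorem~8, on myopic optimality and on the
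soundness of this test. The central step is that a refreshed lower bound cannot
exceed the previous upper bound. The source argues that the unknown utility lies
between the two. This requires Hoeffding's inequality, a union bound over peers
and sample sizes, a drift estimate, and an allowance for the event on which
coverage fails. We put the \emph{refreshed sample mean} between the two bounds
instead. It always lies there, so all four ingredients disappear.

\paragraph{Contribution and scope.}
We treat Theorem~8 of the source and use none of that paper's results.
\begin{enumerate}
\item \textbf{A pathwise value-of-information bound.} An elementary inequality
bounds the gain from one probe for arbitrary scores in $[0,1]$
(\Cref{sec:voi}). This is the new step.
\item \textbf{Myopic optimality and soundness.} That bound and one telescoping
sum prove the theorem (\Cref{sec:myopic}). The independence, drift and coverage
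hypotheses (Assumptions~2--4 of the source) are not needed.
\item \textbf{The limit of the regret bound.} The bound in part~(c) controls the
cost of the extra probes. We show that it need not control the net reward lost,
even under all of the source's assumptions (\Cref{sec:limits}).
\end{enumerate}

% ==================================================================== section 2
\section{Related Work}
\label{sec:related}

\paragraph{Stopping rules for peer selection.}
The model, the test and the theorem are due to \citet{prose2026}. The related
selector of \citet{sage2026} also halts when a bound on the value of perfect
information falls below the probing cost. Both papers justify their bound on a
high-probability event obtained from \citet{hoeffding1963}.

\paragraph{Monotone optimal stopping.}
Optimality of one-step look-ahead in the monotone case goes back to
\citet{chow1961}; see also \citet{chow1971} and \citet[Chapter~5]{ferguson2006}.
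The shortest proof we know uses the Doob decomposition and is presented by
\citet{christensen2017}. Our proof of part~(a) is that argument written as a
finite sum, and we claim no novelty for it. \citet{epochs2026} use the same sum,
with deterministic expected gains, to study the number of local training epochs.

\paragraph{Myopic value of information.}
\citet[Theorem~9]{hay2012} show that if the myopic policy stops throughout a set
of states closed under transitions, then so does the optimal policy. Their
distribution-free bounds on the value of sampling (Theorem~17) also draw on the
familiar fact that a few bounded observations can move a sample mean only a
little. What we add is the comparison of that movement with the confidence
radius, which removes the statistical part of the soundness proof.

% ==================================================================== section 3
\section{The Probe-versus-Stop Problem}
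\label{sec:model}

We restate the source's definitions, omitting the index of the receiver.

\subsection{Evidence and value bounds}
At stage $n$ the receiver has information $\F_n$ and a finite set $\Nset_n$ of
reachable peers. Suppose it holds $k\ge1$ scores in $[0,1]$ for peer $j$, with
mean $\widehat\mu_{j,n}$ and mean age $\bar a_{j,n}\ge0$. Given caps
$K,n_{\max}\ge1$ on peers and on scores per peer, a level $\delta\in(0,1)$ and a
drift envelope $\nu_j\ge0$, set
\begin{equation}
r_k=\sqrt{\frac{\log(2Kn_{\max}/\delta)}{2k}},\qquad
\begin{aligned}
L_{j,n}&=\clip(\widehat\mu_{j,n}-r_k-\nu_j\bar a_{j,n}),\\
U_{j,n}&=\clip(\widehat\mu_{j,n}+r_k+\nu_j\bar a_{j,n}),
\end{aligned}
\label{eq:bounds}
\end{equation}
where $\clip$ is projection onto $[0,1]$. If $k=0$, set $L_{j,n}=0$ and
$U_{j,n}=1$. Let $0\le\underline S_{j,n}\le\overline S_{j,n}\le1$ be the
receiver's bounds on the probability that the link survives an exchange. With
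exchange cost $c_e$ and fallback value $v_0$, define
\begin{gather*}
\underline V_{j,n}=\underline S_{j,n}L_{j,n}-c_e,\qquad
\overline V_{j,n}=\overline S_{j,n}U_{j,n}-c_e,\\
B_n=\max\Bigl\{v_0,\max_{j\in\Nset_n}\underline V_{j,n}\Bigr\},\qquad
U_n^{\max}=\max_{j\in\Nset_n}\overline V_{j,n},\qquad
\VPI_n=[U_n^{\max}-B_n]_+ .
\end{gather*}
The incumbent $b$ maximises $\underline V_{j,n}$. Its opportunity risk is
$\Omega_{b,n}=(1-\widehat S_b(\tau_p))[\underline V_{b,n}-v_0]_+$, where
$\widehat S_b(\tau_p)$ estimates the probability that its link survives a probe
of duration $\tau_p$.

\subsection{Transitions and rewards}
A probe adds one score to one peer's record, or none if it fails. Meanwhile the
stored scores age and peers may leave. In the source, survival estimates are
computed once before probing begins (its Algorithm~1), and a probe concerns only
the current candidates (its Section~4.1 and Theorem~5). We allow more general
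transitions, asking only that
\begin{enumerate}
\item[(T1)] $\underline S_{j,n+1}\le\overline S_{j,n}$ for each peer present at
both stages;
\item[(T2)] any peer that joins during a probe has no stored scores.
\end{enumerate}
The peer to probe is chosen by an arbitrary fixed non-anticipating rule.

The probe at stage $n$ costs $c_p+\ell_n$. Here $c_p\ge0$ is constant, and the
opportunity loss $\ell_n\ge0$ is bounded and $\F_{n+1}$-measurable. Stopping at
stage $n$ earns
\[
Y_n=B_n-C_n,\qquad C_n=\sum_{m<n}(c_p+\ell_m).
\]
Let $N$ be the first stage at which no probe is admissible. The deadline gives
$N\le\bar n$ for a constant $\bar n$. From stage $N$ onwards we freeze $B$, $C$
and $Y$ and put $\ell_m=0$. Statements involving conditional expectations hold
almost surely.

% ==================================================================== section 4
\section{A Pathwise Bound on the Value of Information}
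\label{sec:voi}

\begin{lemma}[Gain from one probe]
\label{lem:gain}
On every sample path, $B_{n+1}-B_n\le\VPI_n$ for all $n<N$.
\end{lemma}
\begin{proof}
Let $j$ be present at both stages, with $k$ scores at stage $n$. If $k\ge1$, then
\begin{equation}
L_{j,n+1}\ \le\ \widehat\mu_{j,n+1}\ \le\ \widehat\mu_{j,n}+\frac1{k+1}
\ \le\ \widehat\mu_{j,n}+r_k,
\label{eq:key}
\end{equation}
where the last step uses $k+1\ge2\sqrt k$ and
$\log(2Kn_{\max}/\delta)>\log2>\tfrac12$. Since also $L_{j,n+1}\le1$, we get
$L_{j,n+1}\le U_{j,n}$. This holds for $k=0$ too, as then $U_{j,n}=1$. By (T1),
$\underline V_{j,n+1}\le\overline V_{j,n}\le U_n^{\max}$. By (T2), a peer that has
just joined has lower value $-c_e\le U_n^{\max}$. Finally $v_0\le B_n$, so
$B_{n+1}\le\max\{B_n,U_n^{\max}\}=B_n+\VPI_n$.
\end{proof}

% ==================================================================== section 5
\section{Myopic Optimality and Soundness}
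\label{sec:myopic}

Write $d_m=\E[Y_{m+1}-Y_m\mid\F_m]$, which vanishes on $\{m\ge N\}$. The
one-step-look-ahead (OSLA) rule and the PROSE do-not-probe test halt,
respectively, on
\[
\AO_m=\{d_m\le0\},\qquad
\AM_m=\{m\ge N\}\cup\{m<N,\ \VPI_m\le c_p+\Omega_{b,m}\}.
\]
The next two conditions are the hypotheses of the source's theorem.

\begin{definition}[Monotone regime]
\label{def:monotone}
The problem is \emph{monotone} if $\AO_m\subseteq\AO_{m+1}$ for every $m$.
\end{definition}

\begin{assumption}[Loss hypothesis]
\label{ass:loss}
For every $m$, $\Omega_{b,m}\le\E[\ell_m\mid\F_m]$ on $\{m<N\}$.
\end{assumption}

\begin{theorem}[Myopic optimality and soundness]
\label{thm:main}
Fix a stage $n\le\bar n$. Let $\sigma$ and $\pi$ be the first stages $m\ge n$ at
which $\AO_m$ and $\AM_m$ occur, respectively.
\begin{enumerate}
\item[(a)] \emph{(Optimality.)} If the problem is monotone, then $\sigma$
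maximises $\E[Y_\tau\mid\F_n]$ over all stopping times $n\le\tau\le\bar n$.
\item[(b)] \emph{(Soundness.)} Under \Cref{ass:loss}, $\AM_m\subseteq\AO_m$ for
every $m$. If the problem is also monotone, halting at once is optimal on
$\AM_n$.
\item[(c)] \emph{(Over-acquisition.)} Under both hypotheses,
$0\le\pi-\sigma\le\bar n-n$, and each extra probe, at a stage $\sigma\le m<\pi$,
is taken on $\AO_m\setminus\AM_m$. The excess acquisition cost satisfies
\begin{equation}
C_\pi-C_\sigma\le(\bar n-n)\bigl(c_p+\max_m\ell_m\bigr),
\label{eq:cost}
\end{equation}
and the regret in net reward is exactly
\begin{equation}
\E[Y_\sigma-Y_\pi\mid\F_n]=\E[C_\pi-C_\sigma\mid\F_n]+\E[B_\sigma-B_\pi\mid\F_n].
\label{eq:regret}
\end{equation}
In particular, this regret is at most
$(\bar n-n)(c_p+\E[\max_m\ell_m\mid\F_n])$ whenever
$\E[B_\pi\mid\F_n]\ge\E[B_\sigma\mid\F_n]$.
\end{enumerate}
\end{theorem}
\begin{proof}
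(a) Since $\{m<\tau\}\in\F_m$, telescoping and the tower property give
\[
\E[Y_\tau\mid\F_n]
=Y_n+\sum_{m=n}^{\bar n-1}\E\bigl[\ind_{\{m<\tau\}}\,d_m\bigm|\F_n\bigr].
\]
Monotonicity gives $\{m<\sigma\}=\{d_m>0\}$ for $m\ge n$. So $\tau=\sigma$
maximises every summand.

(b) Both sets contain $\{m\ge N\}$. On $\AM_m\cap\{m<N\}$, \Cref{lem:gain} and
\Cref{ass:loss} give
\[
d_m\le\VPI_m-c_p-\E[\ell_m\mid\F_m]\le\VPI_m-c_p-\Omega_{b,m}\le0 .
\]
Hence $\sigma=n$ on $\AM_n$, and (a) gives the second claim.

(c) By (b), $n\le\sigma\le\pi\le\bar n$. For $\sigma\le m<\pi$, the event $\AO_m$
occurs by monotonicity and $\AM_m$ fails by the definition of $\pi$. Summing the
costs of these $\pi-\sigma$ probes gives \eqref{eq:cost}, and $Y=B-C$ gives
\eqref{eq:regret}.
\end{proof}

\begin{remark}[Outside options and the choice of peer]
The source also offers a random exchange, valued at the average of the
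$\underline V_{j,n}$, and a waiting option with a fixed value $\rho^\star$.
Including them in the reward replaces $B_n$ by $\max\{B_n,\rho^\star\}$. The
increments of this sequence are at most $[B_{n+1}-B_n]_+\le\VPI_n$, so the proof
is unchanged. Moreover, \Cref{lem:gain} holds whichever peer is probed. If the two
hypotheses hold under every rule for choosing peers, then halting on $\AM_n$ is
optimal against all such rules at once.
\end{remark}

% ==================================================================== section 6
\section{Limits of the Statement}
\label{sec:limits}

The source obtains part~(c) by adding up probe costs, as in \eqref{eq:cost}, and
calls the total regret. For regret in the reward $Y$, this omits the last term of
\eqref{eq:regret}. That term can be positive, because the incumbent's evidence
ages while another peer is probed.

\begin{proposition}[The cost bound does not bound net regret]
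\label{prop:counter}
There is a monotone instance, satisfying \Cref{ass:loss} and Assumptions~1--4 of
the source, in which for $n=0$
\[
\E[Y_\sigma-Y_\pi\mid\F_0]>\bar n\bigl(c_p+\max_m\ell_m\bigr).
\]
\end{proposition}
\begin{proof}
Take $\tau_p=1$ and a deadline that allows one probe, so $\bar n=1$. There are two
peers and no arrivals. Links never break, and all survival estimates and bounds
equal $1$. Let $c_e=v_0=0$, $0<c_p<10^{-3}$ and $\nu_1=\nu_2=10^{-3}$, and let
$\ell_0\ge0$ be any constant. Put $K=2$, $n_{\max}=100$ and $\delta=400e^{-8}<1$,
so that $r_{100}=0.2$. Peer~1 always scores $1$ and has $100$ cached scores of
mean age $100$. Peer~2 always scores $0$ and has not been probed.

Constant scores are bounded and independent, they respect any drift envelope, and
the survival bounds are exact. These are the source's four assumptions.
\Cref{ass:loss} holds because $\Omega_{b,0}=0$. The problem is monotone because
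$\AO_1$ is certain.

The intervals at stage $0$ are $[0.7,1]$ and $[0,1]$. Thus $B_0=0.7$ and
$\VPI_0=0.3>c_p$, so $\pi=1$. Peer~1 is at its cap, so the probe goes to peer~2.
(The source's full Algorithm~1 does the same: neither peer is certified, and
peer~2 has acquisition index $1-c_p>0$.) Afterwards $L_{2,1}=0$ and
$L_{1,1}=0.699$. Hence $d_0<0$, $\sigma=0$ and
\[
Y_\sigma-Y_\pi=c_p+\ell_0+10^{-3}>c_p+\ell_0 .\qedhere
\]
\end{proof}

Taking $\ell_0=0$ and $c_p\downarrow0$ shows that no constant multiple of the cost
bound suffices either. Variants of this instance, all with $\ell_0=0$, mark the
limits of part~(b).

\begin{remark}[The transition conditions cannot be dropped]
Suppose the survival bounds are $0$ at stage $0$ and jump to $1$ at stage $1$,
violating (T1). Alternatively, suppose that only peer~2 is present at stage $0$,
with survival bounds $0$, and that peer~1 joins with its cached scores, violating
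(T2). In both cases $B_0=\VPI_0=0$ and the test halts, although a probe would
gain $0.699>c_p$.
\end{remark}

\begin{remark}[Soundness concerns the do-not-probe test]
Like the source's theorem, part~(b) is about the set $\AM_n$. The source's
Algorithm~1 has further exits; for example, it stops when one peer is certified
better than its rivals and the outside options. Soundness does not extend to that
exit. Keep only peer~1, with $99$ scores and $\nu_1=0$. It is certified at once,
yet one more probe would gain $r_{99}-r_{100}>10^{-3}>c_p$.
\end{remark}

% ==================================================================== section 7
\section{Discussion}
\label{sec:discussion}

The shortest earlier route known to us combines the Doob-decomposition proof of
part~(a) with the source's proof of part~(b). The latter rests on two statistical
lemmas (Lemmas~2 and~3 there) and on a comparison with perfect information. It
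also produces an additive error of order $\delta$, which the stated inclusion
$\AM_n\subseteq\AO_n$ does not allow for. The single line \eqref{eq:key} replaces
this material and yields the inclusion exactly.

The reason is that the reward $Y_n$ and the test are both built from the
\emph{computed} bounds, so comparing them requires no knowledge of the true
utilities. The scores may be dependent and the drift envelope may be wrong. Any
half-width of at least $1/(k+1)$ would serve in \eqref{eq:bounds}. Concentration
is still needed for a different purpose, namely to conclude that $B_n$ is a lower
bound on the true value of the option chosen.

% ==================================================================== section 8
\section{Conclusion}
\label{sec:conclusion}

The myopic-optimality theorem for PROSE rests on two elementary facts. One probe
cannot push a sample mean above its previous upper confidence bound, and in the
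monotone regime one-step look-ahead collects exactly the positive expected
increments. Together they give optimality, exact soundness and the stated bound
on excess acquisition cost. Regret in net reward also includes any guaranteed
value that perishes during the extra probes.

% ==================================================================== references
\end{document}
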